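# On Tournaments of (Trimmed) Pairwise Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise tournament of Laforgue, Clémençon and Bertail (2019) learns from heavy-tailed data by comparing decision rules on blocks of observations. Its stated guarantee is an excess risk of order $r$, with failure probability $\exp(-cn\min\{1,r^2\})$. Here the median over blocks is replaced by a trimming of the observations, so that a constant fraction of all pairs takes part in every match. The new tournament needs no distance oracle, tolerates outliers, and obeys a localized bound for any class and any integrable loss. In the convex setting it reaches excess risk $r^2$, with a confidence exponent that can be as large as $\min\{n,n^2r^2\}$. For finite-dimensional classes, some with of order $n^2$ parameters, the bound is explicit in six second-moment quantities and is minimax optimal in terms of them. A lower bound also shows that this rate is out of reach for methods confined to independent pairs or to pairs within blocks.

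## 1. Introduction

Laforgue et al. (2019) carried the tournament of Lugosi and Mendelson (2020) over to *pairwise learning*. One observes $2n$ independent copies of a random variable $X$ and looks for a rule $f\in\mathcal F$ with small risk $\mathcal R(f)=\mathbb E[\ell_f(X,X')]$, where $X'$ is an independent copy of $X$. Ranking, clustering and similarity learning are of this form. We write $f^*$ for a risk minimizer and $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$.

Their Theorem 1 concerns the kernels $H_f=\sqrt{\ell_f}$. It assumes local compactness and the equivalence of the $L_q$ and $L_2$ norms on their span, for some $q>2$. For $r$ above a critical radius, it announces
$$\mathbb P\{\mathcal E(\hat f)>cr\}\le \exp(-c_0n\min\{1,r^2\}).\tag{1}$$
This guarantee shows no benefit from the quadratic number of available pairs. Part of the loss is built into the method, since forming $K$ blocks keeps only a fraction $1/K$ of the pairs, and $K$ grows with the confidence level.

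This article studies a tournament that avoids the loss. Our main result, Theorem 1, improves on (1) in three respects.

- It applies to any class and any integrable loss, with adversarial outliers.
- For convex classes it gives excess risk $r^2$ under a small-ball condition. The part of the noise that is not a sum of individual effects contributes only second-order terms.
- For finite-dimensional classes it gives an explicit rate, which Theorem 2 shows to be optimal.

Section 2 reviews earlier work and fixes notation. The results are stated in Section 3 and illustrated on similarity learning in Section 4. The proofs follow the conclusion.

## 2. Background - Preliminaries

Below, $P$ is the law of $X$ on a standard Borel space, $|\cdot|$ is the Euclidean norm, and the $\varepsilon_i$ are independent random signs. The constants $c,C>0$ are absolute unless stated otherwise. Each class indexing a supremum is assumed to have a countable subclass that is dense for simultaneous pointwise and $L_1$ convergence, and is treated as countable. Guarantees on $\hat f$ hold in inner probability.

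### 2.1. Tournament-based Statistical Learning

**Independent observations.** For least squares over a convex class with noise level $\sigma$, Lugosi and Mendelson (2020) obtain excess risk $r^2$ with confidence exponent $n\min\{1,r^2/\sigma^2\}$. Lecué and Lerasle (2020) give a min-max formulation, in the spirit of Audibert and Catoni (2011). Oliveira and Resende (2023) use trimmed means and weaken the moment assumptions. Given access to the $L_2$ distances, Bartl and Mendelson (2025) and Mendelson (2026) replace Rademacher complexities by Gaussian ones. All these methods can be run on $n$ disjoint pairs, and this is the benchmark to beat.

**Pairwise losses.** For bounded losses, Clémençon, Lugosi and Vayatis (2008) showed that fast rates are governed by the first Hoeffding projection of the excess loss. Laforgue, Staerman and Clémençon (2021) give generalization bounds for medians of $U$-statistics with outliers. Joly and Lugosi (2016) and Nong and Ledent (2026) study robust estimation for a fixed kernel.

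### 2.2. Pairwise Means and $U$-Processes

The sample is split into $X_1,\dots,X_n$ and $X'_1,\dots,X'_n$, with empirical measures $P_n$ and $P_n'$. We write $\mathbb E'$ for the expectation over the second half. A symmetric integrable kernel has the Hoeffding decomposition
$$h(x,x')=\theta(h)+h_1(x)+h_1(x')+h_2(x,x'),$$
where $\theta(h)=\mathbb Eh(X,X')$ and $h_1(x)=\mathbb Eh(x,X')-\theta(h)$. Set $\sigma_i(h)=\|h_i\|_2$. Let $\omega(h)\le\sigma_2(h)$ be the norm of the integral operator with kernel $h_2$ on $L_2(P)$. The Rademacher complexity of a class on independent pairs is
$$\mathrm{Rad}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i}\varepsilon_ih(X_i,X_i')\Big|.$$

## 3. Theoretical Results

Fix an integer $1\le k\le n/12$ and set $\epsilon=k/n$. An adversary who sees the sample may replace up to $k$ observations.

### 3.1. Trimmed Pairwise Means

A pair $A=(A_1,A_2)$ of subsets of $[n]=\{1,\dots,n\}$ is *$j$-small* if both have at most $j$ elements. Unions and inclusions are componentwise. Let $U_A(h)$ be the average of $h(X_i,X'_j)$ over $i\notin A_1$ and $j\notin A_2$, and let $U=U_\emptyset$. Write $\tilde U_A$ for the same average on the corrupted data. The *trimmed pairwise mean* is
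$$\hat\theta_k(h)=\max_{A\ 3k\text{-small}}\ \min_{B\ 3k\text{-small}}\tilde U_{A\cup B}(h).$$

For a $2k$-small $D$, let $\mathcal A(D)$ be the family of $6k$-small $A\supset D$. Either optimization above may select $D$ together with the corrupted indices. Hence
$$\min_{A\in\mathcal A(D)}U_A(h)\le\hat\theta_k(h)\le\max_{A\in\mathcal A(D)}U_A(h).\tag{2}$$
The estimation error is therefore at most
$$\mathrm{dev}_D(h)=\max_{A\in\mathcal A(D)}|U_A(h)-\theta(h)|.$$
This is a seminorm in $h$, and it decreases as $D$ grows.

Let $\Phi=\{\phi:|\phi|\le1,\ P\phi^2\le\epsilon\}$ and $T_\phi h(x)=\int h_2(x,x')\phi(x')\,P(dx')$. With suprema over $h\in\mathcal H$ and $\phi,\phi'\in\Phi$, define
$$E_1=\mathbb E\sup|P_nh_1|,\qquad E_2=\mathbb E\sup|U(h_2)|,\qquad M=\mathbb E\sup|P_nT_\phi h|,$$
$$W_1=\sup|P(\phi h_1)|,\qquad W_2=\sup|P(\phi'\,T_\phi h)|,$$
and $\Delta_k(\mathcal H)=E_1+E_2+W_1+M+W_2$.

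**Proposition 1.** *Let $\mathcal H$ be any class of symmetric integrable kernels, and $C_0=2\cdot52^2$. With probability at least $1-6\cdot2^{-k}$, there is a single $k$-small $D$ such that*
$$\sup_{h\in\mathcal H}\mathrm{dev}_D(h)\le C_0\,\Delta_k(\mathcal H).$$

The terms $E_1$ and $E_2$ do not depend on $k$. For the others, the Cauchy–Schwarz inequality gives
$$W_1\le\sqrt\epsilon\,\sup_h\sigma_1(h),\quad M\le\sqrt\epsilon\,\mathbb E\sup_h\Big\|\frac1n\sum_ih_2(X_i,\cdot)\Big\|_2,\quad W_2\le\epsilon\sup_h\omega(h).\tag{3}$$
These bounds have the form of the deviation terms of a Gaussian chaos. Inequalities for untrimmed $U$-processes contain further terms, driven by the largest values of the kernels (Adamczak, 2006).

The next result compares $\Delta_k$ with the bounds available on independent pairs.

**Proposition 2.** *For $p\in[1,2]$ and $a=1-1/p$,*
$$\Delta_k(\mathcal H)\le C\Big(\mathrm{Rad}(\mathcal H)+\epsilon^{a}\sup_h\|h_1\|_p+\epsilon^{2a}\sup_h\|h_2\|_p\Big).$$

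**Remark 1** (Origin of the ideas). Looking for a subsample whose mean survives further deletions is the *resilience* approach of Steinhardt, Charikar and Valiant (2018). Diakonikolas, Kane and Pensia (2020) developed it for heavy-tailed Euclidean vectors. Combining truncation with Talagrand's control by several points is classical (Ledoux and Talagrand, 1991, Chapter 6). What lets us handle two variables is an integrated version of that argument, Lemma 1.

### 3.2. Linear Classes of Kernels

Let $V$ be a symmetric square integrable kernel with values in $\mathbb R^d$, and set $h^v=\langle v,V\rangle$. With $V_1,V_2$ its Hoeffding components, define
$$s_i^2=\mathbb E|V_i|^2,\qquad\sigma_i=\sup_{|v|\le1}\sigma_i(h^v),\qquad\omega=\sup_{|v|\le1}\omega(h^v),\qquad\rho^2=\sup_{\|\phi\|_2\le1}\mathbb E|T_\phi V(X)|^2,$$
$$\Gamma_k(V)=\frac{s_1+\sigma_1\sqrt k}{\sqrt n}+\frac{s_2+(\sigma_2+\rho)\sqrt k+\omega k}{n}.$$
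If $D$ may depend on $v$, the expected suprema can be replaced by these second-moment quantities.

**Proposition 3.** *With probability at least $1-96e^{-k/2}$, for every $|v|\le1$ there is a $2k$-small $D$ with $\mathrm{dev}_D(h^v)\le C\,\Gamma_k(V)$.*

### 3.3. Pairwise Learning by Trimmed Tournaments

Assume that the losses $\ell_f$ are symmetric and integrable and that $f^*$ exists. Every match is played, and the winner is the rule whose worst score is lowest:
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \sup_{g\in\mathcal F}\hat\theta_k(\ell_f-\ell_g).$$
The only tuning parameter is $k$. The localized excess losses are
$$\mathcal L_r=\big\{\min\{1,r^2/\mathcal E(f)\}\,(\ell_f-\ell_{f^*}):f\in\mathcal F\big\}.$$

By the *convex setting* we mean that $\ell_f=|H_f|^2$, where the $H_f$ are real or vector valued, the products $\langle H_f,H_g\rangle$ are symmetric kernels, and $\{H_f:f\in\mathcal F\}$ is convex. We then write $H_*=H_{f^*}$ and
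$$\mathcal U=\{H_f-H_*:f\in\mathcal F\},\quad\mathcal U_r=\{u\in\mathcal U:\|u\|_2\le r\},\quad\mathcal M_r=\{\langle u,H_*\rangle:u\in\mathcal U_r\}.$$
For $\|u\|_2>0$, put $b_u=\min\{1,|u|/\|u\|_2\}$. The *small-ball condition* with constant $\gamma\in(0,1]$ asks that $\theta(b_u)\ge\gamma$ for all such $u\in\mathcal U$. It places no restriction on the noise $H_*$. Finally, let
$$Q(r)=\mathbb E\sup_{u\in\mathcal U,\ \|u\|_2=r}\big(\theta(b_u)-U(b_u)\big),$$
with $Q(r)=0$ if there is no such $u$.

**Theorem 1.** *Let $r>0$.*

*(a) For any class and loss, if $\Delta_k(\mathcal L_r)\le cr^2$, then $\mathcal E(\hat f)\le r^2$ with probability at least $1-6\cdot2^{-k}$.*

*(b) In the convex setting, assume the small-ball condition, $k\le\gamma^2n/96$ and $Q(r)\le\gamma/4$. If $\Delta_k(\mathcal M_r)\le c\gamma^2r^2$, then with probability at least $1-7\cdot2^{-k}$,*
$$\|H_{\hat f}-H_*\|_2\le r\qquad\text{and}\qquad\mathcal E(\hat f)\le2r^2.$$

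*(c) Suppose also that $\mathcal U$ lies in the span of $L_2$-orthonormal kernels $e_1,\dots,e_d\in\mathrm{span}(\mathcal U)$, and that $V=(\langle e_a,H_*\rangle)_{a\le d}$ is square integrable. Then the condition on $\Delta_k$ in (b) may be replaced by $\Gamma_k(V)\le c\gamma^2r$, the probability becoming $1-97e^{-k/2}$. In particular, if $Q(r)\le\gamma/4$ for all $r$, then with that probability*
$$\mathcal E(\hat f)\le\frac C{\gamma^4}\left(\frac{s_1^2+\sigma_1^2k}{n}+\frac{s_2^2+(\sigma_2^2+\rho^2)k+\omega^2k^2}{n^2}\right).\tag{4}$$

The minimum defining $\hat f$ need not be attained. Any rule within $r^2/4$ of the infimum will do in (a), and any rule within $\gamma^2r^2/32$ in (b) and (c).

The condition on $Q$ follows from the usual Rademacher condition. It can also hold when $d$ is far larger than $n$.

**Proposition 4.** *For real valued kernels, $Q(r)\le2\,\mathrm{Rad}(\mathcal U_r)/r$. If, for each $x$, the sections $\{u(x,\cdot):u\in\mathcal U\}$ span a space of dimension at most $d_0$, then $Q(r)\le C\sqrt{d_0/n}$ for all $r$.*

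We now return to the assumptions behind (1). Convexity is not listed in the statement of Laforgue et al., but their proof sketch rests on a theorem for convex classes. Since $q>4$ can be replaced by $4$, we take $q\le4$.

**Corollary 1.** *In the real valued convex setting, assume $\|H\|_q\le L\|H\|_2$ on $\mathrm{span}\{H_f\}$, with $2<q\le4$. Set*
$$\beta=\frac q{q-2},\qquad\sigma=\|H_*\|_2,\qquad\bar\sigma=\frac1r\sup_{h\in\mathcal M_r}\|h_1\|_{q/2}\le2L^2\sigma.$$
*There is $c=c(q,L)>0$ such that the following holds. If $\mathrm{Rad}(\mathcal U_r)\le cr$, $\mathrm{Rad}(\mathcal M_r)\le cr^2$ and*
$$k\le cn\min\big\{1,\ (r/\bar\sigma)^{\beta},\ (r/\sigma)^{\beta/2}\big\},$$
*then $\mathcal E(\hat f)\le2r^2$ with probability at least $1-7\cdot2^{-k}$.*

On independent pairs, the same hypotheses give the exponent $n\min\{1,(r/\sigma)^\beta\}$ (Oliveira and Resende, 2023). Up to constants, ours is never smaller. Take $q=4$, $\sigma=1$ and a target excess risk $\delta\le1$. The exponent is $n\delta^2$ in (1) and $n\delta$ on independent pairs. Corollary 1 gives $n\min\{\delta/\bar\sigma^2,\sqrt\delta\}$, and (4) can give $\min\{n,n^2\delta\}$.

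**Remark 2** (Fewer than four moments). The power $\beta$ cannot be lowered. Let $X=(s,b)$, where $s$ is a random sign and $b$ is an independent Bernoulli variable with small parameter $\lambda$. Put $g=\lambda^{-1/q}(b+b')$ and
$$H_f=1+g+f\,(ss'+g)\ge0,\qquad f\in[-1,1].$$
Since $\|g\|_q\le2$ and $\|g\|_2\to0$ as $\lambda\to0$, norm equivalence holds with $L=9$. Moreover $\mathcal E(f)\ge(f-f^*)^2$ and
$$f^*=-\mathbb E(g+g^2)/(1+\mathbb Eg^2)\le-\lambda^{1/\beta}.$$
Under the law with $b\equiv0$, norm equivalence still holds and $\mathcal E(f)=f^2$. The two sample laws share a mass of at least $e^{-4n\lambda}$. So for every $n$, any procedure has excess risk at least $\lambda^{2/\beta}/4$ with probability at least $e^{-4n\lambda}/2$ under one of them. For $q<8/3$ we have $4/\beta<1$, and (1) cannot hold for all small $r$ and large $n$ with constants depending only on $q$ and $L$. For $q\ge8/3$, the trade-off of Corollary 1 is at least as good as (1).

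### 3.4. Lower Bounds

A *location problem* has $H_f=f-y(x,x')$, with $f\in\mathbb R^d$ and $y$ a known symmetric kernel. In that case $\gamma=1$, $Q=0$, $V=\theta(y)-y$ and $\mathcal E(f)=|f-\theta(y)|^2$. The six parameters of any kernel satisfy
$$\sigma_1\le s_1,\qquad\omega\le\min\{\sigma_2,\rho\},\qquad\max\{\sigma_2,\rho\}\le s_2.\tag{5}$$

**Theorem 2.** *Let $3\le t\le n$. Fix six positive numbers satisfying (5), and let $\Gamma_t$ be the corresponding rate. Call a law admissible if the parameters of $V$ are at most these numbers. There are no outliers.*

*(a) There is a location problem in which every procedure satisfies $\mathbb P\{\mathcal E(\hat f)\ge c\,\Gamma_t^2\}>e^{-t}$ under some admissible law.*

*(b) There is a location problem with $d=1$ having the following property. Every procedure that sees only the losses on $m\ge t$ pairs, chosen independently of the data, satisfies $\mathbb P\{\mathcal E(\hat f)\ge c\,\sigma_2^2t/m\}>e^{-t}$ under some admissible law.*

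Thus (4), with $k\asymp t$, is minimax optimal over these problems for $3\le t\le cn$, and none of its six terms can be reduced. When $d=1$ and $\sigma_1,\omega$ are small, our excess risk is of order $\sigma_2^2t/n^2$. By (b), every method using only $n$ disjoint pairs then loses a factor $n$. Every method confined to the pairs within $K\ge t$ equal blocks has $m=O(n^2/t)$ and loses a factor $t$.

### 3.5. Discussion - Further Extensions

Like earlier tournaments, the procedure depends on the confidence level and comes with no efficient algorithm. For a general class, we do not claim that the expected suprema in $\Delta_k$ are minimax optimal. With known $L_2$ distances, one might hope to replace them by Gaussian quantities. We have also not used moments above two to reduce the effect of outliers, as Oliveira and Resende (2023) do for independent data.

## 4. An Illustration in Similarity Learning

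Let $X=(Z,\xi)$ have independent components. The features $Z\in\mathbb R^{d_0}$ satisfy $\mathbb EZZ^\top=I$ and $\|\langle v,Z\rangle\|_4\le L|v|$. The latent vector $\xi\in\mathbb R^\kappa$ is centered with identity covariance, and may have no higher moment. One observes the features and the similarities
$$y(X,X')=Z^\top A_*Z'+\langle\xi,\xi'\rangle/\sqrt\kappa,$$
with $A_*$ symmetric, and fits $H_A=Z^\top AZ'-y$ over symmetric matrices. The dimension is $d=d_0(d_0+1)/2$.

Conditioning and Minkowski's inequality give $\|Z^\top BZ'\|_4\le L^2\|B\|_F=L^2\|Z^\top BZ'\|_2$. By the Paley–Zygmund inequality, the small-ball condition holds with $\gamma=\gamma(L)$. The sections have dimension at most $d_0$, so Proposition 4 applies.

Let $(B_a)$ be an orthonormal basis of the symmetric matrices, so that $\sum_aB_a^2=\frac{d_0+1}2I$. In the orthonormal system $(Z_i\xi_l)$, the $a$-th coordinate of $V$ acts as $-B_a\otimes I_\kappa/\sqrt\kappa$. Hence
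$$s_1=\sigma_1=0,\qquad s_2^2=d,\qquad\sigma_2=1,\qquad\rho^2=\frac{d_0+1}{2\kappa},\qquad\omega^2=\frac1\kappa.$$
As soon as $n\ge C(L)(d_0+k)$, Theorem 1(c) gives, with probability at least $1-97e^{-k/2}$,
$$\|\hat A-A_*\|_F^2\le C(L)\,\frac{d_0^2+k+k^2/\kappa}{n^2}.$$
The bounds on independent pairs require $n\gtrsim d_0^2$ and give $(d_0^2+k)/n$. The theorem behind (1) does not apply, since the noise need not be in any $L_q$ with $q>2$.

## 5. Conclusion

Trimming observations lets a robust tournament keep a constant fraction of all pairs at every confidence level. The resulting bounds hold for general classes, improve the known trade-off between accuracy and confidence in pairwise learning, and are optimal in terms of second moments in finite dimension.

## Technical Proofs

Besides textbook inequalities named where they are used, we need three results.

**(F1) Symmetrization and contraction** (Ledoux and Talagrand, 1991). For independent integrable processes $Y_i(h)$ and a 1-Lipschitz function $\psi$,
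$$\mathbb E\sup_h\sum_i\big(\psi(Y_i(h))-\mathbb E\psi(Y_i(h))\big)\le2\,\mathbb E\sup_h\sum_i\varepsilon_iY_i(h).$$
If the $Y_i$ are centered, the right side is at most $4\,\mathbb E\sup_h|\sum_iY_i(h)|$.

**(F2)** (Bousquet, 2002). Let $Z=\sup_g\sum_{i\le n}g(X_i)$, over countably many centered $g$ with $|g|\le1$ and $Pg^2\le v$. Then $\log\mathbb Ee^{Z-\mathbb EZ}\le(e-2)(2\mathbb EZ+nv)$.

**(F3) Control by two points** (Talagrand, 1995, Theorem 3.1.1). Let $P^{\otimes n}(B)\ge1/2$. With probability at least $1-2^{1-k}$, there are $y,y'\in B$ such that $X_i\in\{y_i,y_i'\}$ for all but at most $k$ indices.

Below, $P_A$ and $P_A'$ are the empirical measures of the two halves after deleting $A_1$ and $A_2$. By dominated convergence, $\Phi$ may be replaced by a countable subset that is dense in measure.

### Proof of Proposition 1

**Lemma 1.** *Let $\mu$ be a finite measure, and let $\mathcal G_z$ be countable classes of $P$-centered functions depending measurably on $z$. Set*
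$$E(z)=\mathbb E\sup_{g\in\mathcal G_z}|P_ng|,\qquad W(z)=\sup_{g\in\mathcal G_z,\ \phi\in\Phi}|P(g\phi)|.$$
*With probability at least $1-3\cdot2^{-k}$, there is $D_1\subset[n]$ with $\#D_1\le k$ such that*
$$\int\sup_{g\in\mathcal G_z}\ \max_{A_1\supset D_1,\ \#A_1\le6k}|P_Ag|\ \mu(dz)\le52\int(E+W)\,d\mu.$$

*Proof.* A bar denotes integration against $\mu$. We may assume that $\bar E+\bar W<\infty$ and $\mathcal G_z=-\mathcal G_z$. If $W(z)=0$, every $g\in\mathcal G_z$ vanishes almost everywhere, so such $z$ can be discarded.

*Clipping.* Fix $z$ and let $\tau=W/\epsilon$, so that $k\tau=nW$. Let $\psi$ be the projection onto $[-\tau,\tau]$. For $g\in\mathcal G_z$, put $\phi=\psi(g)/\tau$ and $v=P\phi^2$. Then
$$P(g\phi)=\tau v+P(|g|-\tau)_+.$$
If $v>\epsilon$, the function $\sqrt{\epsilon/v}\,\phi\in\Phi$ would give $W\ge\tau\sqrt{v\epsilon}>W$. Hence $\phi\in\Phi$, and
$$P\psi(g)^2\le\tau^2\epsilon,\qquad|P\psi(g)|\le P(|g|-\tau)_+\le W.\tag{6}$$

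*The bounded part.* Let $Y=\sup_g|\sum_i(\psi(g(X_i))-P\psi(g))|$. The absolute value can be dropped by symmetry, so (F1) gives $\mathbb EY\le4nE$. Apply (F2) to $Y/(2\tau)$, with $nv=k/4$ and $e-2\le3/4$. This yields
$$\mathbb E\exp\Big(\frac{Y-10nE}{2\tau}\Big)\le e^{3k/16}.$$
By Jensen's inequality for the probability measure $\tau\,d\mu/\bar\tau$, the same bound holds with $\bar Y,\bar E,\bar\tau$ in place of $Y,E,\tau$. Since $3/16+\log2<1$, Markov's inequality gives
$$\bar Y\le10n\bar E+2n\bar W\tag{7}$$
with probability at least $1-2^{-k}$.

*The remainder.* For $I\subset[n]$, let $F(I)=\sup_g\sum_{i\in I}(|g(X_i)|-\tau)_+$. By (F1) and (6), $\mathbb E\bar F([n])\le n\bar W+4n\bar E$. Apply (F3) to the set of samples on which $\bar F([n])$ is at most twice this bound. Outside a set $D_1$ of at most $k$ indices, the sample then splits into two parts, each of which agrees with a sample from that set. Since $\bar F$ is monotone and subadditive,
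$$\bar F([n]\setminus D_1)\le4n\bar W+16n\bar E.\tag{8}$$

*Conclusion.* If $A_1\supset D_1$ and $\#A_1\le6k$, then
$$\Big|\sum_{i\notin A_1}g(X_i)\Big|\le Y+n|P\psi(g)|+6k\tau+F([n]\setminus D_1)\le Y+7nW+F([n]\setminus D_1).$$
By (7) and (8), the integral of the right side is at most $26n\bar E+13n\bar W$. Divide by $n-\#A_1\ge n/2$. ∎

We now start from
$$U_A(h)-\theta(h)=P_Ah_1+P'_Ah_1+(P_A\otimes P'_A)h_2.$$
Apply Lemma 1 to the first half, taking for $\mu$ the sum of two point masses and $P^{\otimes n}$. The classes are:

- $\{h_1\}$, for which $(E,W)=(E_1,W_1)$;
- $\{T_\phi h\}$, for which $(E,W)=(M,W_2)$;
- for $z=(x_j')_{j\le n}$, the class $\{x\mapsto n^{-1}\sum_jh_2(x,x_j')\}$, for which $E$ and $W$ integrate to $E_2$ and $M$.

We obtain $D_1$ such that $a_1+a_2+a_3\le52(\Delta_k+M)$, where
$$a_1=\sup|P_Ah_1|,\qquad a_2=\sup|P_AT_\phi h|,\qquad a_3=\mathbb E'\sup|(P_A\otimes P_n')h_2|.$$
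The suprema run over $h$, $\phi$ and all $A_1\supset D_1$ with $\#A_1\le6k$.

Condition on the first half, and apply Lemma 1 to the second half with two classes. The first is $\{h_1\}$. The second is $\{x'\mapsto P_Ah_2(\cdot,x')\}$, indexed by $h$ and $A_1$ as above, for which $(E,W)=(a_3,a_2)$. We obtain $D_2$ such that $D=(D_1,D_2)$ satisfies
$$\sup_h\mathrm{dev}_D(h)\le a_1+52(E_1+W_1+a_2+a_3)\le2\cdot52^2\Delta_k.$$
The two failure probabilities add up to at most $6\cdot2^{-k}$. ∎

### Proof of Proposition 2

Write $R=\mathrm{Rad}(\mathcal H)$. Symmetrization gives $\mathbb E\sup_h|n^{-1}\sum_ih(X_i,X_i')-\theta(h)|\le2R$. Conditioning on the first half then gives $E_1\le2R$. Consequently,
$$\mathbb E\sup_h\Big|\frac1n\sum_ih_2(X_i,X_i')\Big|\le6R.\tag{9}$$
Averaging over permutations of the second half gives $E_2\le6R$. The exponent $p'$ conjugate to $p$ is at least $2$, so $\|\phi\|_{p'}\le\epsilon^a$ on $\Phi$. Hölder's inequality then bounds $W_1$ and $W_2$ as required.

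It remains to bound $M$. Let $g$ be centered, $\phi\in\Phi$, and $b\le1+1/\epsilon$ a positive integer. With sums over $j\le b$, the addition formula for the sine gives
$$\mathbb E\Big[\frac1b\sum_j\varepsilon_jg(X_j')\cdot\sin\Big(\sum_j\varepsilon_j\arcsin\phi(X'_j)\Big)\Big]=P(g\phi)\,\big(P\sqrt{1-\phi^2}\big)^{b-1}.$$
The last factor is at least $(1-\epsilon)^{1/\epsilon}\ge1/4$. Removing the signs costs a factor $2$, so
$$|P(g\phi)|\le8\,\mathbb E'\Big|\frac1b\sum_{j\le b}g(X_j')\Big|.\tag{10}$$

Partition $[n]$ into $k$ blocks $I_l$ of sizes $b_l\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$. The processes
$$Y_l(h)=\frac1{nb_l}\sum_{i,j\in I_l}h_2(X_i,X_j')$$
are independent and centered. Apply (10) to $g=n^{-1}\sum_{i\in I_l}h_2(X_i,\cdot)$, sum over $l$, and use (F1):
$$M\le8\,\mathbb E\sup_h\sum_l|Y_l(h)|\le8\sup_h\sum_l\mathbb E|Y_l(h)|+32\,\mathbb E\sup_h\Big|\sum_lY_l(h)\Big|.$$
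The last expectation is at most $6R$, by (9) and averaging over permutations within blocks.

The von Bahr–Esseen inequality states that $\mathbb E|\sum\zeta_i|^p\le2\sum\mathbb E|\zeta_i|^p$ for independent centered variables. Using it once in each half, together with $b_l\ge1/(2\epsilon)$, gives
$$\mathbb E|Y_l(h)|\le4\,\frac{b_l}n\,b_l^{-2a}\|h_2\|_p\le8\,\frac{b_l}n\,\epsilon^{2a}\|h_2\|_p.$$
Summing over $l$ finishes the proof. ∎

### Proof of Proposition 3

Let $b=\omega^2+2\rho^2/k+s_2^2/k^2$. We first show that
$$\mathbb E\,\omega(h^G)\le\sqrt{2kb}\qquad\text{for }G\sim\mathcal N(0,I_d).\tag{11}$$
This estimate goes back to Latała (2006). The proof below uses the Gaussian smoothing of Catoni and Giulini (2017); see also Aden-Ali (2025).

By monotone convergence, we may compress the operators of the coordinates of $V_2$ to finite symmetric matrices $S_a$. Put $S(x,y)=(x^\top S_ay)_{a\le d}$ and $\nu_{x,y}=\mathcal N(x,I/k)\otimes\mathcal N(y,I/k)$. For unit vectors $x,y$,
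$$\int S\,d\nu_{x,y}=S(x,y),\qquad\int|S|^2d\nu_{x,y}\le b,\qquad\mathrm{KL}(\nu_{x,y}\|\nu_{0,0})=k.$$
For $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda\sup_{x,y}\langle G,S(x,y)\rangle-\frac{\lambda^2b}2-k\le\log\int e^{\lambda\langle G,S\rangle-\lambda^2|S|^2/2}\,d\nu_{0,0}.$$
By Jensen's inequality, the right side has nonpositive expectation. Optimizing over $\lambda$ proves (11).

Now consider the seminorm
$$\Lambda(v)=\sigma_1(h^v)\sqrt{k/n}+\big(\sigma_2(h^v)\sqrt k+\omega(h^v)k\big)/n.$$
For the class $\{h^v\}$, we have $E_1\le\sigma_1(h^v)/\sqrt n$ and $E_2\le\sigma_2(h^v)/n$. With (3), this gives $\Delta_k(\{h^v\})\le2\Lambda(v)$. Call $v$ *good* if some $k$-small $D$ satisfies $\mathrm{dev}_D(h^v)\le2C_0\Lambda(v)$. By Proposition 1, each fixed $v\in\mathbb R^d$ is bad with probability at most $6\cdot2^{-k}$.

Let $\pi_v=\mathcal N(v,(6/k)I_d)$. By Fubini's theorem and Markov's inequality, $\pi_0(\text{bad})\le e^{-k/6}/16$ except with probability $96e^{k/6}2^{-k}\le96e^{-k/2}$. For $|v|\le1$, we have $\int(d\pi_v/d\pi_0)^2d\pi_0\le e^{k/6}$. On the event above, the Cauchy–Schwarz inequality thus gives $\pi_v(\text{bad})\le1/4$ for all such $v$.

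Next, $\int\sigma_i(h^g)\,\pi_0(dg)\le s_i\sqrt{6/k}$. Together with (11), this gives $\int\Lambda\,d\pi_0\le C\Gamma_k$. Since $\frac14+\frac14+\frac13<1$, there is a $g$ such that $v+g$ and $v-g$ are both good and $\Lambda(g)\le3C\Gamma_k$. Let $D$ be the union of their two deletion sets. Since $h^v=(h^{v+g}+h^{v-g})/2$,
$$\mathrm{dev}_D(h^v)\le2C_0\big(\Lambda(v)+\Lambda(g)\big)\le C'\,\Gamma_k.\qquad∎$$

### Proof of Theorem 1

**(a)** Take $c\le1/(4C_0)$ and apply Proposition 1 to $\mathcal L_r$. For every $f$ and every $A\in\mathcal A(D)$,
$$|U_A(\ell_f-\ell_{f^*})-\mathcal E(f)|\le\tfrac14\max\{r^2,\mathcal E(f)\}.$$
By (2), $\hat\theta_k(\ell_{f^*}-\ell_g)\le r^2/4$ for all $g$. Allowing for the optimization tolerance, we get $\hat\theta_k(\ell_{\hat f}-\ell_{f^*})\le r^2/2$. If $\mathcal E(\hat f)>r^2$, then (2) would make this score exceed $3r^2/4$, a contradiction.

**(b)** Set $\eta=\gamma^2r^2/32$. Changing one of the $2n$ observations changes the supremum defining $Q(r)$ by at most $1/n$. By the bounded differences inequality, that supremum is at most $3\gamma/8$, except with probability $e^{-n\gamma^2/64}\le e^{-k}$. On this event, for $u\in\mathcal U$ with $\|u\|_2=r$ and any $6k$-small $A$,
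$$U_A(b_u)\ge U(b_u)-12k/n\ge\gamma/2,\qquad\text{so}\qquad U_A(|u|^2)\ge r^2U_A(b_u)^2\ge8\eta.\tag{12}$$
If $c\le1/(64C_0)$, Proposition 1 also gives, except with probability $6\cdot2^{-k}$:
$$\text{every }h\in\mathcal M_r\text{ has a }2k\text{-small }D\text{ with }\mathrm{dev}_D(h)\le\eta/2.\tag{13}$$

Let $u=H_f-H_*$. Then $\ell_f-\ell_{f^*}=|u|^2+2\langle u,H_*\rangle$, and convexity gives $m_f:=\theta(\langle u,H_*\rangle)\ge0$. There are two cases.

- If $\|u\|_2\le r$, then (13) provides a $D$ such that $U_A(\ell_f-\ell_{f^*})\ge2m_f-\eta$ on $\mathcal A(D)$.
- If $\|u\|_2=\lambda r$ with $\lambda>1$, then $u/\lambda\in\mathcal U$. Applying (12) and (13) to $u/\lambda$ provides a $D$ such that $U_A(\ell_f-\ell_{f^*})\ge8\lambda^2\eta-\lambda\eta\ge7\eta$ on $\mathcal A(D)$.

By (2), $\hat\theta_k(\ell_{f^*}-\ell_g)\le\eta$ for all $g$. Hence $\hat\theta_k(\ell_{\hat f}-\ell_{f^*})\le2\eta$. By (2) again, $\hat f$ falls in the first case and $2m_{\hat f}\le3\eta$. Therefore $\mathcal E(\hat f)\le r^2+3\eta\le2r^2$.

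**(c)** Here $\mathcal M_r\subset\{rh^v:|v|\le1\}$. When $\Gamma_k(V)\le c\gamma^2r$, Proposition 3 gives (13) except with probability $96e^{-k/2}$. The rest of the proof of (b) is unchanged. Letting $r$ decrease to $\Gamma_k(V)/(c\gamma^2)$ gives (4). ∎

### Proof of Proposition 4

The statistic $U(b_u)$ is the average of $n^{-1}\sum_ib_u(X_i,X'_{\pi(i)})$ over all permutations $\pi$. The first bound follows from Jensen's inequality and (F1), because $s\mapsto\min\{1,|s|/r\}$ is $(1/r)$-Lipschitz.

For the second bound, the symmetry of $b_u$ gives
$$\theta(b_u)-U(b_u)=\int(P-P_n)\,b_u(x,\cdot)\,P(dx)+\frac1n\sum_i(P-P_n')\,b_u(X_i,\cdot).$$
Hence $Q(r)\le2\sup_x\mathbb E\sup_u|(P-P_n)b_u(x,\cdot)|$. Now
$$b_u=\int_0^1\big(\mathbb I\{u>rs\}+\mathbb I\{-u>rs\}\big)\,ds.$$
For fixed $x$, the sections of these sets belong to a class of VC dimension at most $d_0+1$. The expected uniform deviation over such a class is at most $C\sqrt{d_0/n}$ (Boucheron, Lugosi and Massart, 2013, Chapter 13). ∎

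### Proof of Corollary 1

The Paley–Zygmund inequality gives the small-ball condition with $\gamma=\gamma(q,L)$, and Proposition 4 gives $Q(r)\le2c$. For $h\in\mathcal M_r$, Hölder's inequality gives $\|h\|_{q/2}\le L^2\sigma r$. Hence $\|h_1\|_{q/2}\le2L^2\sigma r$ and $\|h_2\|_{q/2}\le4L^2\sigma r$. Proposition 2 with $p=q/2$ then yields
$$\Delta_k(\mathcal M_r)\le C\big(c+c^{1/\beta}+4L^2c^{2/\beta}\big)r^2.$$
For $c$ small enough, Theorem 1(b) applies. ∎

### Proof of Theorem 2

For (a), it suffices to force an error $|\hat f-\theta(y)|$ of the order of each of the six terms of $\Gamma_t$. One then selects the problem corresponding to the largest term.

Set $\lambda=t/(8n)$ and $\alpha=\sqrt{\lambda/(1-\lambda)}$. Let $\zeta$ equal $\alpha$ with probability $1-\lambda$, and $-1/\alpha$ otherwise. It is centered with unit variance. The probability that $2n$ copies all equal $\alpha$ is at least $e^{-t/2}$, and $\frac12e^{-t/2}>2e^{-t}$.

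**The terms in $\sigma_1$ and $\omega$.** We use a rare atom, as in Devroye et al. (2016). Take either $X=\sigma_1\zeta$ with $y=x+x'$, or $X=\sqrt\omega\,\zeta$ with $y=xx'$. Compare this law with the point mass at its likely atom. Both laws are admissible by (5). Their targets differ by $2\sigma_1\alpha$ in the first case and by $\omega\alpha^2$ in the second. The sample laws share a mass of at least $e^{-t/2}$. So under one of them the error is at least half the gap, with probability at least $\frac12e^{-t/2}$.

**The terms in $s_1$ and $\rho$.** Let $Z\sim\mathcal N(\mu,(s^2/d)I_d)$, with prior $\mu\sim\mathcal N(0,s^2/(2nd)\,I_d)$. After $2n$ observations, the posterior covariance is $s^2/(4nd)\,I_d$. By Anderson's inequality, for large $d$ any estimator has $|\hat\mu-\mu|^2\ge s^2/(8n)$ with probability at least $1/2$.

Taking $X=Z$, $s=s_1$ and $y=x+x'$ gives the term $s_1/\sqrt n$. These laws are admissible once $s_1/\sqrt d\le\sigma_1$.

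For $\rho$, take $s=\rho/\sqrt2$ and $X=(\zeta,Z,w)$, where $\zeta$ is independent of $Z$ and $w=(\alpha-\zeta)\mu$. Set
$$y(X,X')=\zeta Z'+\zeta'Z+w+w'=2\alpha\mu+\zeta(Z'-\mu)+\zeta'(Z-\mu).$$
Then $V_1=0$, $\mathbb E|V_2|^2=\rho^2$, and $\sigma_2(h^v)=\rho/\sqrt d$ for unit $v$. The laws are thus admissible for large $d$. When all copies of $\zeta$ equal $\alpha$, the data reduce to the Gaussian observations. With probability at least $\frac12e^{-t/2}$, the error on $\theta(y)=2\alpha\mu$ is therefore at least $c\rho\sqrt t/n$.

**The term in $\sigma_2$.** An observation is a label $a\in\mathbb N$ together with a sequence $v$ with entries in $\{-1,0,1\}$. Let
$$y_0\big((a,v),(b,w)\big)=v_b\,w_a.$$
Draw an $N\times N$ matrix $S$ with zero diagonal. The couples $(S_{ab},S_{ba})$, $a<b$, are independent, and each consists of two uniform signs whose product has mean $\vartheta$. Let $P_S$ be the law of $(a,S_{a\cdot})$ for $a$ uniform on $[N]$, rows being padded with zeros.

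Under $P_S$, the kernel $y_0$ is the matrix $J=(S_{ab}S_{ba})$. Since $\mathbb E\,\mathrm{tr}(J-\mathbb EJ)^4=O(N^3)$, the quantity $\|J-\vartheta\mathbf 1\mathbf 1^\top\|_{\rm op}/N$ tends to $0$ in probability as $N\to\infty$. It bounds $|\theta(y_0)-\vartheta|$, $\sigma_1(y_0)$ and $\omega(y_0)$. Also $\sigma_2(y_0)\le1$, and for $d=1$ we have $s_i=\sigma_i$ and $\rho=\omega$. So for $y=\sigma_2y_0$, the law $P_S$ is admissible with probability $1-o(1)$.

Let $\mathbb M_\vartheta$ be the law of the sample after averaging over $S$. Given the labels, the data consist of at most $2n^2$ complete couples and of further independent uniform signs. Hence
$$\mathrm{KL}(\mathbb M_\vartheta\|\mathbb M_0)\le2n^2\vartheta^2.\tag{14}$$
Take $\vartheta=\sqrt t/(2n)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}\ge\frac12e^{-t/2}>2e^{-t}$. Suppose a procedure had error below $\sigma_2\vartheta/4$ with probability at least $1-e^{-t}$ under every admissible law. Thresholding it at $\sigma_2\vartheta/2$ would give a test with total error at most $2e^{-t}+o(1)$, a contradiction.

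**The term in $s_2$.** Use $d$ independent matrices and a common label, and set $y=(s_2/\sqrt d)(y_0^{(j)})_{j\le d}$. Draw the $\vartheta_j$ independently and uniformly from $\{0,1/(4n)\}$. By the law of large numbers, as $N\to\infty$ the covariance matrix of $y$ approaches a diagonal matrix with entries at most $s_2^2/d$. If $s_2/\sqrt d<\sigma_2$, the law is therefore admissible with probability $1-o(1)$.

By (14) and Pinsker's inequality, any guess of $\vartheta_j$ is wrong with probability at least $3/8$. So at least $d/8$ guesses are wrong with probability at least $1/4>e^{-t}$. Applying this to the rounded coordinates of $\sqrt d\,\hat f/s_2$ forces an error of at least $cs_2/n$.

**Part (b).** Return to $y=\sigma_2y_0$. With probability $1-o(1)$, all labels are distinct. The $m$ observed values of $y_0$ are then independent signs with mean $\vartheta$, so the divergence in (14) is at most $m\vartheta^2$. The same testing argument applies with $\vartheta=\sqrt{t/(2m)}$. ∎
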